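\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{An Elementary Derivation of the Asymptotic Distribution of KS
Statistics in Conditional Moment Inequality Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Armstrong's limit theorem for
Kolmogorov-Smirnov statistics when conditional moment inequalities bind at
finitely many points. The statistic, an infimum over all boxes, is compared
with a minimum over a finite grid. One inequality, proved from those of Doob
and Hoeffding, controls the whole error, both near the contact points and far
from them. The central limit theorem for random vectors then gives the limit.
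The proof uses no functional central limit theorem, entropy bound or estimate
for Gaussian suprema. It covers any number of covariates, moments and contact
points.
\end{abstract}

\section{Introduction}

Many partially identified models restrict a parameter $\theta$ through an
inequality $E(m(W_i,\theta)|X_i)\ge0$, with $X_i\in\mathbb R^d$. Regression with
an interval valued outcome is a standard example. A Kolmogorov-Smirnov (KS)
statistic tests the restriction by searching for a box on which the sample
moment is negative:
\[
T_n(\theta)=\inf_{s,t}\frac1n\sum_{i=1}^n m(W_i,\theta)I(s<X_i<s+t).
\]
On the boundary of the identified set, the conditional mean often touches zero
only at isolated points. The main theorem of \citet{armstrong} says that
$n^{(d+2)/(d+4)}T_n(\theta)$ then converges in distribution, and expresses the
limit through infima of Gaussian processes with drift.

I give an elementary proof of that theorem. It uses the fact that a sample
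moment is additive in the set over which it is taken. Every box splits into a
box from a finite grid and at most $2d$ leftover boxes, and a single lower bound
applies to all possible leftovers. What remains is finite dimensional.

Section \ref{overview} describes the argument. Section \ref{main} states the
theorem, and Section \ref{shapes} treats conditional means that are not locally
quadratic. Section \ref{conclusion} concludes. The appendix contains the
complete proofs.

\subsection{Related Literature}

Tests that integrate conditional moment inequalities against instruments are
developed by \citet{andrewsshi}, with a root-$n$ approximation that is degenerate
in the present setting. The theorems proved here, including the rates and the
limits, are due to \citet{armstrong}. His proof is the only earlier one that I
know. It follows the approach of \citet{kimpollard} and has four parts.
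\begin{enumerate}
\item A functional central limit theorem for changing classes of functions gives
convergence of the local process on compact sets.
\item A tail bound for Gaussian suprema, with peeling over both the location and
the volume of a box, localizes the infimum of the limit process.
\item Entropy and Orlicz norm inequalities, with a second peeling of the same
kind, localize the infimum of the sample process near the contact points.
\item A geometric lemma and a uniform rate theorem for VC classes dispose of
boxes that extend away from the contact points.
\end{enumerate}
Below, Lemma \ref{max_lemma} and one geometric series replace the tightness
argument in the first part and the maximal inequalities in the last two. The
second part is not needed.

The ideas behind Lemma \ref{max_lemma} have precedents. Applying Doob's
inequality one coordinate at a time goes back to \citet{wichura} and
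\citet{cairoli}. Letting a drift cancel the variance term in an exponential
moment is the device used for offset Rademacher averages by \citet{liang} and
\citet{zhivotovskiy}, who also combine it with coverings. The order
$\mu^{-1}\log(N\mu^2)$ of the bound appears in the classification risk bounds of
\citet{massart}, obtained for VC classes from Talagrand's inequality.
\citet{jiang} studies the asymptotics of maxima of sums over lattice rectangles.
Finally, inequality (\ref{margin}) below is a margin condition of the type used
by \citet{mammen}. No result from these papers is assumed.

\subsection{Notation and Definitions}

The observations $(X_i,W_i)$ are iid and $\theta$ is fixed. Write
$Y_i=m(W_i,\theta)\in\mathbb R^{d_Y}$ and $\bar m_j(x)=E(Y_{i,j}|X_i=x)$.
Inequalities between vectors and infima of vectors are taken componentwise,
$a\wedge b$ is the minimum of $a$ and $b$, and $|A|$ is the Lebesgue measure of
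$A$.

A \emph{box} is a product of $d$ intervals of any type, possibly empty or
unbounded. Let $R(s,t)=\{x:s<x<s+t\}$, which is empty unless $t>0$. Any box
contains the same sample points as some $R(s,t)$ with rational $s$ and $t$. Thus
$T_n(\theta)$ is measurable, and its infimum may be taken over all boxes.

\section{Overview of Results}\label{overview}

Put $h=n^{-1/(d+4)}$, so that $nh^{d+4}=1$, and define
\[
H_n(A)=h^2\sum_{i=1}^nY_iI(X_i\in A),\qquad
\nu_n(A)=h^4\sum_{i=1}^nI(X_i\in A).
\]
The scaled statistic is
$Z_n\equiv n^{(d+2)/(d+4)}T_n(\theta)=\inf_A H_n(A)$. For this overview, suppose
that $Y_i$ is scalar.

If $N$ bounded independent variables have means at least $\mu>0$, their most
negative sum over a box has expected size at most a constant times
$\mu^{-1}\log(2+N\mu^2)$ (Lemma \ref{max_lemma}). A plain union bound would give
$\log N$ instead, which diverges. At distance of order $h$ from a contact point,
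$\mu$ is of order $h^2$ and $N$ is at most of order $h^{-4}$, so $N\mu^2$ stays
bounded.

To use this bound, add $\lambda h^2$ to each observation whose conditional mean
is below $\lambda h^2$. For large $\lambda$, no box then has an appreciably
negative value of $H_n$ (Lemma \ref{lower_lemma}). The change in $H_n(A)$ is
$\lambda\nu_n(A\cap\{\bar m<\lambda h^2\})$, which involves only observations
within $O(h)$ of a contact point.

Now cover these small neighborhoods by a fine grid of cells. For a box that
contains no whole cell, the change is negligible, however long the box is and
wherever it lies. Trimming an arbitrary box to the grid removes at most $2d$ such
boxes. Hence $Z_n$ is close to a minimum over the grid (Lemma \ref{grid_lemma}),
whose limit follows from the ordinary central limit theorem (Lemma
\ref{clt_lemma}).

\section{Asymptotic Distribution of the KS Statistic}\label{main}

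The conditions are Assumptions 1 and 2 of \citet{armstrong}.

\begin{assumption}\label{smooth}
A version of $\bar m$ is nonnegative, and the contact set
$\mathcal X_0=\{x:\bar m_j(x)=0\text{ for some }j\}$ consists of finitely many
points $x_1,\dots,x_\ell$. Let $J(k)=\{j:\bar m_j(x_k)=0\}$. There are bounded
neighborhoods $B(x_k)$ of these points with the following properties.
\begin{itemize}
\item[i.)] Each $\bar m_j$ is bounded away from zero off $\bigcup_kB(x_k)$, and
also on $B(x_k)$ if $j\notin J(k)$.
\item[ii.)] If $j\in J(k)$, then $\bar m_j$ is twice continuously differentiable
on the closure of $B(x_k)$, and its Hessian $V_j(x_k)$ at $x_k$ is positive
definite.
\item[iii.)] On $B(x_k)$, the law of $X_i$ has a continuous density $f_X$.
\item[iv.)] Let $Y_{i,J(k)}$ be $Y_i$ with the entries outside $J(k)$ set to
zero. A version of $\Sigma_k(x)=E(Y_{i,J(k)}Y_{i,J(k)}'|X_i=x)$ is continuous on
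$B(x_k)$.
\end{itemize}
\end{assumption}

Boundedness of the neighborhoods is implicit in the original
statement.\footnote{The proof of Armstrong's Lemma 5 uses its consequence that
$\bar m_j$ is bounded away from zero outside every neighborhood of
$\mathcal X_0$. The theorem requires this reading. If $B(0)=\mathbb R$ were
allowed, one could take $X_i$ standard normal, $Y_i=\pm1$ and
$\bar m(x)=x^2e^{-x^4}$. The sample moment over a tail of probability $n^{-1/10}$
would have negligible mean and fluctuations of order $n^{-11/20}\gg n^{-3/5}$.}
The density may vanish at a contact point, $\Sigma_k$ may be singular, and the
law of $X_i$ is unrestricted outside the neighborhoods.

\begin{assumption}\label{bounded}
There is a constant $\overline Y$ such that $\max_j|Y_{i,j}|\le\overline Y$
almost surely.
\end{assumption}

To describe the limit, take independent centered Gaussian processes
$\mathbb G_1,\dots,\mathbb G_\ell$ on $\mathbb R^{2d}$, with values in
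$\mathbb R^{d_Y}$, continuous paths and
\[
\operatorname{cov}(\mathbb G_k(s,t),\mathbb G_k(s',t'))
=\Sigma_k(x_k)f_X(x_k)\,|R(s,t)\cap R(s',t')|.
\]
These are the increments over boxes of vector Brownian sheets. For $j\in J(k)$,
put
\[
g_{k,j}(s,t)=\frac12f_X(x_k)\int_{R(s,t)}u'V_j(x_k)u\,du.
\]

\begin{theorem}[Armstrong, 2011, Theorem 1]\label{main_thm}
If Assumptions \ref{smooth} and \ref{bounded} hold, then
\[
n^{(d+2)/(d+4)}T_n(\theta)\stackrel d\to Z,
\]
where $Z$ is the almost surely finite vector with components
\[
Z_j=\min_{k:\,j\in J(k)}\ \inf_{(s,t)\in\mathbb R^{2d}}
\left[\mathbb G_{k,j}(s,t)+g_{k,j}(s,t)\right].
\]
Here $Z_j=0$ if $j$ belongs to no $J(k)$.
\end{theorem}

The continuous mapping theorem transfers the result to scalar test statistics.

\begin{corollary}
If, in addition, $S:\mathbb R^{d_Y}\to\mathbb R_+$ is continuous and
$S(ax)=aS(x)$ for $a\ge0$, then
$n^{(d+2)/(d+4)}S(T_n(\theta))\stackrel d\to S(Z)$.
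\end{corollary}

\section{Other Shapes of the Conditional Mean}\label{shapes}

With a change of exponents, the same argument gives the convergence statement in
Theorem 6 of \citet{armstrong}. The condition is his Assumption 7, with
continuity on the closure of $B(x_k)$ retained from part (ii) above.

\begin{assumption}\label{shape}
For $j\in J(k)$, $\bar m_j$ is continuous on the closure of $B(x_k)$ and
\[
\bar m_j(x_k+u)=\|u\|^{\gamma(j,k)}\left[\psi_{j,k}(u/\|u\|)+o(1)\right]
\quad\text{as }u\to0,
\]
where $\gamma(j,k)>0$ and $\psi_{j,k}$ lies between two positive constants.
\end{assumption}

Let $\gamma$ be the largest of the $\gamma(j,k)$, and let
$\tilde J(k)=\{j\in J(k):\gamma(j,k)=\gamma\}$.

\begin{theorem}\label{shape_thm}
If Assumption \ref{shape} replaces part (ii) of Assumption \ref{smooth}, then
Theorem \ref{main_thm} holds with the scaling $n^{(d+\gamma)/(d+2\gamma)}$, with
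$\tilde J(k)$ in place of $J(k)$ in the definition of $Z$, and with
\[
g_{k,j}(s,t)=f_X(x_k)\int_{R(s,t)}\psi_{j,k}(u/\|u\|)\|u\|^\gamma\,du.
\]
\end{theorem}

\section{Conclusion}\label{conclusion}

The limit law of the KS statistic follows from one lower bound for sums over
boxes and a central limit theorem on a finite grid. The lower bound depends on
the conditional mean only through the probability that it is small, so boxes of
different locations and proportions need no separate estimates. Armstrong's
further results, on continuity of the limit law, critical values and local
power, are not reproved here.

\section*{Appendix}

Besides the inequalities of Jensen, Markov and Chebyshev and the basic
convergence theorems, the proofs use four textbook facts.
\begin{itemize}
\item \emph{Doob's inequality.} A nonnegative submartingale satisfies
$E\max_{p\le b}\Gamma_p^2\le4E\Gamma_b^2$.
\item \emph{Hoeffding's lemma.} If $U$ takes values in an interval of length $2$,
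then $Ee^{a(U-EU)}\le e^{a^2/2}$ for all real $a$.
\item \emph{Lindeberg's theorem.} Consider row sums of independent centered
random vectors of fixed dimension. If the summands in row $n$ are bounded by a
constant tending to zero and the covariance matrix of the sum tends to $\Omega$,
the sum converges in distribution to $N(0,\Omega)$.
\item \emph{Approximation} \citep[Theorem 3.2]{billingsley}. Suppose that
$Z_n^M\stackrel d\to Z^M$ for each $M$, that $Z^M\stackrel d\to Z$, and that
$\lim_M\limsup_nP(\|Z_n-Z_n^M\|>\varepsilon)=0$ for each $\varepsilon>0$. Then
$Z_n\stackrel d\to Z$.
\end{itemize}

\subsection*{Asymptotic Distribution of the KS Statistic}

I begin with the maximal inequality.

\begin{lemma}\label{max_lemma}
Fix points $v_1,\dots,v_N\in\mathbb R^d$, not necessarily distinct. Let
$U_1,\dots,U_N$ be independent, each with values in an interval of length $2$ and
with $EU_i\ge\mu>0$. Then, with $A$ ranging over all boxes,
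\[
E\max_A\Big(-\sum_{i:\,v_i\in A}U_i\Big)
\le\frac d\mu\left[4+\log(1+N\mu^2)\right].
\]
\end{lemma}

\begin{proof}
Rank the points by each coordinate, once in increasing and once in decreasing
order, breaking ties arbitrarily. Let $\rho_i\in\{1,\dots,N\}^{2d}$ list the
ranks of $v_i$. For $z\in\{0,1,\dots\}^{2d}$, put
\[
F(z)=\{i:\rho_i\le z\},\qquad \xi(z)=\sum_{i\in F(z)}(EU_i-U_i).
\]
Each of the $2d$ inequalities defining a box selects an initial segment of one
ranking. So every set $\{i:v_i\in A\}$ equals $F(z)$ for some
$z\in\{0,\dots,N\}^{2d}$. Raising one coordinate of $z$ by one adds at most one
element to $F(z)$.

As a function of $z_r$, $\xi(z)$ is a martingale for the filtration
$\sigma(U_i:\rho_{i,r}\le z_r)$, which does not depend on the other coordinates
of $z$. The maximum of $e^{\mu\xi(z)}$ over any finite set of values of those
coordinates is therefore a nonnegative submartingale in $z_r$. Applying Doob's
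inequality for $r=1,\dots,2d$ in turn, and then Hoeffding's lemma, gives
\begin{equation}\label{doob}
E\max_{z\le b}e^{2\mu\xi(z)}\le4^{2d}Ee^{2\mu\xi(b)}
\le4^{2d}e^{2\mu^2\#F(b)}.
\end{equation}

Let $q=\lfloor\mu^{-2}\rfloor$. Cover $\{0,\dots,N\}^{2d}$ by
$(1+\lfloor N/(q+1)\rfloor)^{2d}\le(1+N\mu^2)^{2d}$ blocks $\{a\le z\le b\}$ with
$b=a+(q,\dots,q)$. On such a block,
$-\sum_{i\in F(z)}U_i\le\xi(z)-\mu\#F(a)$, and $\#F(b)-\#F(a)\le2dq$. By
(\ref{doob}),
\[
E\max_{a\le z\le b}\exp\Big(-2\mu\sum_{i\in F(z)}U_i\Big)
\le4^{2d}e^{2\mu^2[\#F(b)-\#F(a)]}\le(4e^2)^{2d}.
\]
Sum over the blocks and apply Jensen's inequality. The expectation in the lemma
is at most $(d/\mu)\log[4e^2(1+N\mu^2)]$, and $\log(4e^2)<4$.
\end{proof}

Now impose Assumptions \ref{smooth} and \ref{bounded}, and rescale so that
$\overline Y=1$. Let $h$, $H_n$, $\nu_n$ and $Z_n$ be as in Section
\ref{overview}. The letter $C$ denotes constants that depend only on the law of
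$(X_i,Y_i)$. There is a $c>0$ such that, for all $j$ and $x$,
\begin{equation}\label{growth}
\bar m_j(x)\ge c\,[\operatorname{dist}(x,\mathcal X_0)\wedge1]^2.
\end{equation}
On a small open ball around $x_k$, this follows from Taylor's theorem at a
minimum if $j\in J(k)$, and from part (i) of Assumption \ref{smooth} otherwise.
Off these balls, $\bar m_j$ is bounded away from zero, by part (i) and by
continuity on the compact closures of the $B(x_k)$ with $j\in J(k)$.

Since $f_X$ is bounded near $\mathcal X_0$, (\ref{growth}) gives
\begin{equation}\label{margin}
P(\bar m_j(X_i)<u)\le Cu^{d/2}
\end{equation}
for small $u>0$, and hence for all $u>0$ after enlarging $C$.

\begin{lemma}\label{lower_lemma}
For each $j$, $n$ and $\lambda\ge1$, there is a random variable $\Delta\ge0$ with
$E\Delta\le C\lambda^{-1/2}$ such that, for all boxes $A$,
\[
H_{n,j}(A)\ge-\Delta-\lambda\,\nu_n(A\cap\{\bar m_j<\lambda h^2\}).
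\]
In particular, $\sup_nE|Z_{n,j}|<\infty$.
\end{lemma}

\begin{proof}
Put $U_i=Y_{i,j}+\lambda h^2I(\bar m_j(X_i)<\lambda h^2)$ and
$\Delta=h^2\max_A(-\sum_{i:\,X_i\in A}U_i)$. The displayed inequality holds by
definition. Note that $E(U_i|X_i)$ is at least $\lambda h^2$ and at least
$\bar m_j(X_i)$.

For $r=0,1,\dots$, let $\mu_r=2^r\lambda h^2$, and let group $r$ consist of the
$N_r$ observations with $\mu_r\le E(U_i|X_i)<2\mu_r$. The groups partition the
sample, and (\ref{margin}) gives
\[
\mu_r^2EN_r\le Cn\mu_r^{2+d/2}=C(2^r\lambda)^{2+d/2}.
\]
The maximum defining $\Delta$ is at most the sum of the corresponding maxima for
the groups. Apply Lemma \ref{max_lemma} to each group conditionally on
$X_1,\dots,X_n$, and then use concavity of the logarithm:
\[
E\Delta\le\sum_{r\ge0}\frac d{2^r\lambda}
\left[4+\log\left(1+C(2^r\lambda)^{2+d/2}\right)\right]
\le C\sum_{r\ge0}(2^r\lambda)^{-1/2}\le C\lambda^{-1/2}.
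\]
Finally, $Z_{n,j}\le0$, so the case $\lambda=1$ and (\ref{margin}) give
$E|Z_{n,j}|\le C+nh^4P(\bar m_j(X_i)<h^2)\le C$.
\end{proof}

Next I define the grid. For a positive integer $M$, let $Q_k=x_k+h[-M,M)^d$. Take
$n$ large enough that $Mh\le1$, the $Q_k$ are disjoint and
$Q_k\subseteq B(x_k)$. If $f_X(x_k)>0$, cut each side of $Q_k$ into $L=2^{M+1}M$
equal half open intervals. Call the resulting cubes, of side $2^{-M}h$,
\emph{cells}. There are no cells in $Q_k$ if $f_X(x_k)=0$.

Each collection of cells spans a \emph{grid box}, the smallest box containing
them all. The empty collection spans the empty box. Let $Z^M_{n,j}$ be the
minimum of $H_{n,j}$ over the grid boxes, so that $Z_{n,j}\le Z_{n,j}^M\le0$.

\begin{lemma}\label{grid_lemma}
For each $j$ and $\varepsilon>0$,
$\lim_{M\to\infty}\limsup_{n\to\infty}P(Z^M_{n,j}-Z_{n,j}>\varepsilon)=0$.
\end{lemma}

\begin{proof}
Call a box \emph{thin} if it contains no cell. Given any box $A$, let
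$A^\circ\subseteq A$ be the grid box spanned by the cells that $A$ contains. Then
$A\setminus A^\circ$ is a disjoint union of at most $2d$ boxes. (If $A^\circ$ is
nonempty, classify a point by the first coordinate in which it misses the side of
$A^\circ$, and by whether it falls below or above that side.) These boxes are
thin, since every cell in $A$ lies in $A^\circ$. By additivity of $H_{n,j}$,
\begin{equation}\label{trim}
Z^M_{n,j}-Z_{n,j}\le2d\sup_{A\text{ thin}}\left[-H_{n,j}(A)\right].
\end{equation}

Let $A$ be thin and let $f_X(x_k)>0$. Some side of $A$ contains none of the $L$
intervals of the corresponding side of $Q_k$, and so meets at most two of them.
Thus $A$ meets at most $2L^{d-1}$ cells of $Q_k$. Also, for any fixed bounded box
$D$, we have $\nu_n(x_k+hD)\stackrel p\to f_X(x_k)|D|$, since the mean has this
limit and the variance is at most $h^4$ times the mean. For fixed $M$, therefore,
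\begin{align*}
\sup_{A\text{ thin}}\nu_n\Big(A\cap\bigcup_kQ_k\Big)
&\le\sum_{k:\,f_X(x_k)>0}2L^{d-1}\max_{\text{cells }K\subseteq Q_k}\nu_n(K)
+\sum_{k:\,f_X(x_k)=0}\nu_n(Q_k)\\
&\le CM^{d-1}2^{-M}+o_p(1).
\end{align*}

Take $\lambda=cM^2$, which is at least one for large $M$. By (\ref{growth}),
$\{\bar m_j<\lambda h^2\}\subseteq\bigcup_kQ_k$. Lemma \ref{lower_lemma} and
(\ref{trim}) now give
\[
Z^M_{n,j}-Z_{n,j}\le2d\Delta+CM^{d+1}2^{-M}+o_p(1),\qquad E\Delta\le C/M,
\]
and Markov's inequality finishes the proof.
\end{proof}

Let $D_M$ be the finite set of $(s,t)$ with $t>0$ and
$s,s+t\in[-M,M]^d\cap2^{-M}\mathbb Z^d$. With a minimum over the empty set equal
to $+\infty$, put
\[
Z_j^M=0\wedge\min_{k:\,j\in J(k),\ f_X(x_k)>0}\ \min_{(s,t)\in D_M}
\left[\mathbb G_{k,j}(s,t)+g_{k,j}(s,t)\right].
\]

\begin{lemma}\label{clt_lemma}
For each $M$, $Z_n^M\stackrel d\to Z^M$ in $\mathbb R^{d_Y}$.
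\end{lemma}

\begin{proof}
Label each cell by $k$ and its position in $Q_k$. The collections of cells then
form a finite set that does not depend on $n$. For a nonempty collection spanning
$A$, and a component $j$, there are two cases.

\emph{Case 1: all the cells lie in one $Q_k$, and $j\in J(k)$.} Up to boundaries
of probability zero, these boxes are exactly the sets $x_k+hR(s,t)$ with
$(s,t)\in D_M$. By a change of variables and Taylor's theorem,
\begin{equation}\label{mean}
EH_{n,j}(A)=\int_{R(s,t)}h^{-2}\bar m_j(x_k+hu)f_X(x_k+hu)\,du\to g_{k,j}(s,t).
\end{equation}
For two pairs $(A,j)$ and $(A',j')$ in this case,
\[
\operatorname{cov}(H_{n,j}(A),H_{n,j'}(A'))
=h^{-d}E\left[Y_{i,j}Y_{i,j'}I(X_i\in A\cap A')\right]+O(h^d).
\]
This tends to $\Sigma_k(x_k)_{jj'}f_X(x_k)|R(s,t)\cap R(s',t')|$ if both boxes
lie in $Q_k$, and to zero if they lie at different contact points. The centered
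summands are bounded by $2h^2$. By Lindeberg's theorem, all the variables in this
case converge jointly to the corresponding $\mathbb G_{k,j}(s,t)+g_{k,j}(s,t)$.

\emph{Case 2: all other pairs.} I show that $H_{n,j}(A)\stackrel p\to+\infty$.
For large $n$, the box $A$ contains a cube of side $2^{-M}h$ on which
$\bar m_jf_X$ is bounded below by a positive constant not depending on $n$. If
all the cells lie in one $Q_k$, then $j\notin J(k)$ and any of the cells will do.
Otherwise $A$ contains cells $K\subseteq Q_k$ and $K'\subseteq Q_{k'}$ with
$k\ne k'$. Being convex, it contains the cube $(1-\tau)K+\tau K'$, which shrinks
to the point $x^*=(1-\tau)x_k+\tau x_{k'}$. Fix $\tau\in(0,1)$ so small that
$x^*$ is interior to $B(x_k)$, $f_X(x^*)>0$ and $x^*\notin\mathcal X_0$. By
(\ref{growth}), this cube will do.

Since $\bar m_j\ge0$, it follows that $EH_{n,j}(A)$ is at least a positive
multiple of $nh^{d+2}=h^{-2}\to\infty$. On the other hand, (\ref{margin}) gives
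\begin{align*}
\operatorname{var}H_{n,j}(A)&\le nh^4P(X_i\in A)\\
&\le nh^4P(\bar m_j(X_i)<h^2)+nh^2E\left[\bar m_j(X_i)I(X_i\in A)\right]
\le C+EH_{n,j}(A).
\end{align*}
The claim follows from Chebyshev's inequality.

With probability tending to one, each $Z^M_{n,j}$ is thus the minimum of zero and
the variables of Case 1 for that $j$. The continuous mapping theorem gives the
result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main_thm}]
Almost surely, the continuous process $\mathbb G_{k,j}+g_{k,j}$ vanishes outside
$\{t>0\}$, and it vanishes identically if $f_X(x_k)=0$. The sets $D_M$ increase
to a dense subset of $\{t>0\}$. Hence $Z_j^M\downarrow Z_j$ almost surely. By
Lemma \ref{clt_lemma}, Fatou's lemma and Lemma \ref{lower_lemma},
\[
E|Z_j^M|\le\liminf_nE|Z^M_{n,j}|\le\sup_nE|Z_{n,j}|<\infty,
\]
so $E|Z_j|<\infty$ by monotone convergence. Thus $Z$ is finite and $Z^M\to Z$
almost surely. Lemmas \ref{grid_lemma} and \ref{clt_lemma} supply the other two
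hypotheses of the approximation theorem, which gives $Z_n\stackrel d\to Z$.
\end{proof}

\subsection*{Other Shapes of the Conditional Mean}

\begin{proof}[Proof of Theorem \ref{shape_thm}]
Put $h=n^{-1/(d+2\gamma)}$, and replace $h^2$ and $h^4$ by $h^\gamma$ and
$h^{2\gamma}$ throughout. Assumption \ref{shape} gives (\ref{growth}) with
exponent $\gamma$, and hence (\ref{margin}) with exponent $d/\gamma$. Lemma
\ref{lower_lemma} follows as before, now from
$\mu_r^2EN_r\le C(2^r\lambda)^{2+d/\gamma}$. In Lemma \ref{grid_lemma}, take
$\lambda=cM^\gamma$. The two error bounds become $CM^{-\gamma/2}$ and
$CM^{d-1+\gamma}2^{-M}$, which still tend to zero.

In Lemma \ref{clt_lemma}, restrict Case 1 to $j\in\tilde J(k)$. For these $j$,
$h^{-\gamma}\bar m_j(x_k+hu)\to\psi_{j,k}(u/\|u\|)\|u\|^\gamma$ uniformly on
bounded sets, so (\ref{mean}) holds with the new drift. For
$j\in J(k)\setminus\tilde J(k)$, the integrand in (\ref{mean}) tends to infinity
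at every $u\ne0$. The mean then diverges by Fatou's lemma, so these pairs join
Case 2, where the variance bound applies unchanged. The passage from the lemmas
to the theorem is the same.
\end{proof}

\end{document}
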